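# How much do the degrees reveal about the tail of a spliced preferential attachment model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spliced preferential attachment model derives the body and the tail of a degree distribution from one growth rule, and has been proposed as an alternative to threshold-based extreme value methods. We determine how much can be gained in this way when the body is a power law. We consider trees with about $n$ nodes whose preference function is $k+\varepsilon$ up to a splice point $k_0$ and has slope $\beta$ beyond it. The slope lies in a compact subset of $(0,\gamma)$, where $\gamma=1+\varepsilon$. Both $k_0$ and $\mu=nk_0^{-\gamma}$, the order of the number of exceedances, diverge. With $\varepsilon$ and $k_0$ known, the smallest $|\beta-1|$ detectable from the degrees has order $I^{-1/2}$, where $I=\mu$ if $\gamma>2$, $I=\mu\log k_0$ if $\gamma=2$, and $I=\mu k_0^{2-\gamma}$ if $\gamma<2$. We also find the boundary for truncated degrees, up to a logarithmic factor. Both lower bounds apply to every test, at all but a vanishing fraction of network sizes. The exceedances alone are rate-optimal when $\gamma>2$, whereas the counts of the two lowest degrees are rate-optimal when $\gamma<2$. For the unlabelled tree the boundary is $(\mu k_0)^{-1/2}$, which the full history cannot improve.

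## 1 Introduction

Growing networks are usually observed once, and often only their degrees are analysed. The debate on whether they are scale-free turns largely on the highest degrees (Broido and Clauset 2019; Voitalov et al. 2019), and Lee et al. (2024) found many networks in which a power law in the body gives way to a lighter tail.

Boughen et al. (2025) supplied a mechanism for such a bend. In their spliced general preferential attachment (GPA) model, a node of degree $k$ has weight $k^\alpha+\varepsilon$ up to a splice point $k_0$, after which the weight grows with slope $\beta$. Building on Rudas et al. (2007), they obtain the tail index from these parameters and fit them to the degrees alone. They present this as an alternative to fitting the exceedances of a threshold. They also list the truncation of the lowest degrees as a limitation, and suggest that other statistics of the snapshot might add information. Their evidence on estimation is numerical.

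Existing theory does not say how far this approach can go. For an affine preference function the degrees are sufficient (Gao and van der Vaart 2017). For a fixed sublinear function they give consistent estimators (Gao et al. 2017) and, under further conditions, asymptotically normal parametric ones (Gao and van der Vaart 2021). Wang and Resnick (2019) proved consistency of the Hill estimator in the affine model, and Wan et al. (2020) compared extreme value and parametric methods in linear models. These results give no lower bound for a parameter that acts only in the tail.

The closest lower bounds concern a late change of the rule in *time*. Bet et al. (2023) detect such a change by counting the nodes of minimal degree. Following Kaddouri et al. (2024), Du et al. (2025) proved that the whole unlabelled graph does not improve the rate.

This paper finds the detection boundary for a change of the rule in *degree*. We treat trees with $\alpha=1$, so that the body is a power law, and let the splice point grow with the network. The boundary for the degrees has a phase transition at the Barabási–Albert (BA) model. For lighter tails, no use of the degrees improves on the rate given by the exceedances. For heavier tails, the optimal rate is attained from the lowest degrees. In contrast with a change in time, the unlabelled tree always gives a better rate than its degrees. Our lower bounds for degrees are proved for all but a vanishing fraction of sizes.

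Section 2 states the results and describes the construction behind the lower bounds. Section 3 discusses their scope. Appendix A contains the proofs.

## 2 Information Limits of the Spliced Model

We first formulate the problem and give the boundaries. We then explain where they come from, and close with explicit procedures for heavy tails.

### 2.1 From the preference function to a testing problem

The tree starts from one node. Each new node becomes the child of an existing node $v$, chosen with probability proportional to $b(d_v)$, where the degree $d_v$ is the number of children of $v$. We take

$$b(k)=b_\beta(k)=k+\varepsilon+h(k-k_0)_+,\qquad h=\beta-1,\qquad \gamma=1+\varepsilon. \tag{1}$$

Write $\mathbb P_\beta$ for the law of the process, and $N_k$ and $N_{>k}$ for the numbers of nodes with degree equal to $k$ and greater than $k$. Under $\mathbb P_1$ the rule is affine and the limiting degree distribution has tail index $\gamma$. The BA model has $\gamma=2$.

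Throughout, $\varepsilon>0$ and $0<\beta_-<1<\beta_+<\gamma$ are fixed. The slope and the splice point may depend on $n$, subject to

$$\beta\in[\beta_-,\beta_+],\qquad k_0\to\infty,\qquad \mu:=nk_0^{-\gamma}\to\infty. \tag{2}$$

We test $\mathbb P_1$ against $\mathbb P_\beta$ from a tree with $N$ nodes, where $n\le N\le 2n$. For a given kind of data, let $\Delta_N$ be the total variation distance between its two laws. Then $1-\Delta_N$ is the least possible sum of the two error probabilities. We call the splice

- *detectable* if $\min_{n\le N\le 2n}\Delta_N\to1$;
- *undetectable* if $n^{-1}\sum_{N=n}^{2n}\Delta_N\to0$.

In the second case, every test is asymptotically no better than guessing, at all but $o(n)$ of the sizes.

For an integer $1\le l\le k_0$, which may depend on $n$, the *degrees truncated at $l$* are the data $(N,(N_k)_{k\ge l})$. The choice $l=1$ gives all the degree counts, and $l=k_0$ gives the exceedances.

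### 2.2 Detection boundaries

For real $1\le l\le k_0$, define

$$I_l=nk_0^{2-2\gamma}\int_l^{2k_0}x^{\gamma-3}\,\mathrm dx. \tag{3}$$

Then $I_{k_0}\asymp\mu$, and

$$I_1\asymp\begin{cases}\mu,&\gamma>2,\\ \mu\log k_0,&\gamma=2,\\ \mu k_0^{2-\gamma},&\gamma<2.\end{cases}$$

**Theorem 2.1.** *Under (1) and (2), the splice is detectable from the degrees if $h^2I_1\to\infty$, and undetectable from them if $h^2I_1\to0$.* See Appendices A.2 and A.6 for the proof.

**Theorem 2.2.** *Under (1) and (2), the splice is detectable from the degrees truncated at $l$ if $h^2I_l\to\infty$. It is undetectable from them if $h^2I_{l'}\to0$, where $l'=\max(1,l/\log n)$.* See Appendices A.2 and A.7 for the proof.

**Theorem 2.3.** *Under (1) and (2), the splice is detectable from the unlabelled rooted tree if $h^2\mu k_0\to\infty$. If $h^2\mu k_0\to0$, then $\max_{n\le N\le2n}\Delta_N\to0$ even when the full history is observed.* See Appendix A.3 for the proof.

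The three regimes have different consequences.

(a) When $\gamma>2$, we have $I_1\asymp I_{k_0}$. A test based on the total excess over $k_0$ is rate-optimal among all tests based on degrees.

(b) In the BA case, every dyadic range of degrees below $k_0$ contributes equally to (3). The optimal test constructed below uses all of them.

(c) When $\gamma<2$, we have $I_l\asymp l^{\gamma-2}I_1$. Up to a logarithmic factor, truncation at $l$ multiplies the smallest detectable change by $l^{1-\gamma/2}$, although the two preference functions agree on every discarded degree.

For example, let $\varepsilon=1/2$ and $k_0\asymp n^{1/2}$. The boundary for $|\beta-1|$ is $n^{-1/8}$ for the exceedances (up to a logarithmic factor), $n^{-1/4}$ for all the degrees, and $n^{-3/8}$ for the tree.

The test in Theorem 2.3 needs only the degree and the number of leaf children of each large node. Hui and Wang (2026) also use the neighbours of hubs, to separate preferential attachment from inhomogeneous random graphs.

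### 2.3 From a branching process to the lower bound

The likelihood of the history cannot give Theorem 2.1, since $\mu k_0\gg I_1$. We need an observation that contains the degrees and has a tractable law, but does not show when the hubs gained their edges.

We use the continuous-time tree $\Upsilon(s)$ of Rudas et al. (2007). The degree of each node, as a function of its age, is an independent copy of the pure birth process $\zeta$ with rates $b(k)$ and $\zeta(0)=0$. The jump chain of $\Upsilon$ is the GPA tree.

Fix the horizon $T=\gamma^{-1}\log n$, and write $u=T-s$ for the time remaining. When a node is born, reveal its birth time and its *mark*, which is the degree it will have at time $T$. Do not reveal its parent.

Put

$$\eta(u)=\frac1{e^u-1},\qquad \chi(y)=\frac{\beta(e^y-1)}{e^{\beta y}-1}.$$

A node with current degree $k$ and mark $d$ gives birth at rate

$$\eta(u)(d-k)+\eta(u)\,\big(d-\max(k,k_0)\big)_+\,\mathbb E\big[\chi(y)-1\mid k,d\big], \tag{4}$$

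where $y$ is the part of the remaining time that it spends at degrees of at least $k_0$. See Appendix A.5 for the derivation.

Summing the first term over the nodes gives $\eta(u)R(s)$, where

$$R(s)=\sum_{v\in\Upsilon(s)}(\text{mark of }v)-\big(|\Upsilon(s)|-1\big)$$

is the number of births still owed by existing nodes. This number is known without the parents.

The second term of (4) vanishes under $\mathbb P_1$. Under $\mathbb P_\beta$ its sum is of order at most $|h|\mu k_0e^{-u}$, against a total birth rate of order $ne^{-\gamma u}$. Integrating the square of the former divided by the latter over $0\le u\le\log(2k_0)$ gives $h^2I_1$. Appendix A.6 turns this calculation into a proof.

### 2.4 Inference

For heavy tails, the boundary is attained by simple procedures. Define

$$\Psi(x)=\sum_{k\ge0}\frac{(k-1)N_{>k}}{b_x(k)},$$

and let $\hat\beta$ minimise $|\Psi|$ over $[\beta_-,\beta_+]$.

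**Theorem 2.4.** *Assume (1), (2) and $\gamma<2$. The following hold uniformly in $n\le N\le2n$.*

(a) *The statistic $|N_1-N_{>1}|/\sqrt N$ is bounded in probability under $\mathbb P_1$. It tends to infinity in probability under $\mathbb P_\beta$ if $h^2I_1\to\infty$.*

(b) *We have $\hat\beta-\beta=O_{\mathbb P}(I_1^{-1/2})$, uniformly in $\beta\in[\beta_-,\beta_+]$.*

See Appendix A.4 for the proof.

The statistic in (a) involves neither $\varepsilon$ nor $k_0$. It can be read through the estimator $N_{>k}/N_k$ of Gao et al. (2017), which estimates $b(k)$ divided by the Malthusian parameter. At $k=1$ this ratio equals one for every affine rule.

**Corollary 2.5.** *Under (1) and (2), no estimator of $\beta$ based on the degrees has error $o_{\mathbb P}(I_1^{-1/2})$ uniformly in $\beta\in[\beta_-,\beta_+]$ and $n\le N\le2n$. In this sense $\hat\beta$ is minimax rate-optimal when $\gamma<2$.*

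*Proof.* Such an estimator would have error $o_{\mathbb P}(h)$ for some positive sequence $h=o(I_1^{-1/2})$. It would then detect the slope $1+h$, contradicting Theorem 2.1. $\square$

## 3 Conclusion and Discussion

In the setting studied here, the benefit of modelling all the degrees depends on which side of the BA model the network lies. For $\gamma>2$ the detection rate is that of a threshold method. For $\gamma<2$ the hubs divert enough edges from the rest of the tree for their slope to be visible in the lowest degree counts, and truncation is costly. In every regime, counting the leaves attached to the hubs attains the rate of the full history.

The results have several restrictions. They concern trees with $\alpha=1$, and they identify rates but not constants. The lower bounds in Theorems 2.1 and 2.2 allow $o(n)$ exceptional sizes, because the proof fixes a time horizon. We expect that there are no exceptions, but have not proved this. Theorem 2.2 also leaves a logarithmic gap when $\gamma\le2$.

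Apart from the statistic in Theorem 2.4(a), the procedures use $\varepsilon$ and $k_0$. The lower bounds remain valid when these are unknown. Finally, the gain from the low degrees relies on the model being correct there, which may fail for real networks.

## References

Bet, G., Bogerd, K., Castro, R.M., van der Hofstad, R. (2023). Detecting a late changepoint in the preferential attachment model. arXiv:2310.02603.

Boughen, T.W., Lee, C., Palacios Ramirez, V. (2025). A spliced preferential attachment model for degree distributions in networks. arXiv:2506.18726.

Broido, A.D., Clauset, A. (2019). Scale-free networks are rare. *Nat. Commun.* 10.

Du, H., Gong, S., Xu, J. (2025). A proof of the changepoint detection threshold conjecture in preferential attachment models. arXiv:2502.00514.

Gao, F., van der Vaart, A. (2017). On the asymptotic normality of estimating the affine preferential attachment network models with random initial degrees. *Stoch. Process. Appl.* 127.

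Gao, F., van der Vaart, A. (2021). Statistical inference in parametric preferential attachment trees. arXiv:2111.00832.

Gao, F., van der Vaart, A., Castro, R., van der Hofstad, R. (2017). Consistent estimation in general sublinear preferential attachment trees. *Electron. J. Stat.* 11.

Ghosh, S., Peres, Y. (2017). Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues. *Duke Math. J.* 166.

Hui, Q., Wang, T. (2026). Hub neighbor-degree diagnostics for sparse random graphs. arXiv:2607.26624.

Jacod, J., Shiryaev, A.N. (2003). *Limit Theorems for Stochastic Processes*, 2nd edn. Springer.

Kabanov, Yu.M., Liptser, R.Sh., Shiryaev, A.N. (1986). On the variation distance for probability measures defined on a filtered space. *Probab. Theory Relat. Fields* 71.

Kaddouri, I., Naulet, Z., Gassiat, É. (2024). On the impossibility of detecting a late change-point in the preferential attachment random graph model. arXiv:2407.18685.

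Lee, C., Eastoe, E., Farrell, A. (2024). Degree distributions in networks: beyond the power law. *Stat. Neerl.* 78.

Rudas, A., Tóth, B., Valkó, B. (2007). Random trees and general branching processes. *Random Struct. Algorithms* 31.

Voitalov, I., van der Hoorn, P., van der Hofstad, R., Krioukov, D. (2019). Scale-free networks well done. *Phys. Rev. Res.* 1.

Wan, P., Wang, T., Davis, R.A., Resnick, S.I. (2020). Are extreme value estimation methods useful for network data? *Extremes* 23.

Wang, T., Resnick, S.I. (2019). Consistency of Hill estimators in a linear preferential attachment model. *Extremes* 22.

## Appendix A Proofs and Derivations

Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\varepsilon$ and $\beta_\pm$. Probabilities refer to $\mathbb P_\beta$ unless stated otherwise, and $\beta=1$ is allowed.

In A.1–A.4 the tree has size $n$. This loses nothing, since the parameter sequences are arbitrary and replacing $n$ by $N\in[n,2n]$ changes $\mu$ and $I_l$ by a factor of at most two.

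### A.1 Preliminary estimates

Let $\tau$ be the time at which $\zeta$ reaches $k_0$. We use three standard facts about linear birth processes.

- We have $e^{-\tau}\sim\mathrm{Beta}(\varepsilon,k_0)$. Hence $\mathbb Ee^{-r\tau}=O(k_0^{-r})$ for fixed $r\ge0$, and $k_0e^{-\tau}$ has a gamma limit.
- The increment $\zeta(\tau+y)-k_0$ is independent of $\tau$ and is Poisson with random mean $V\psi_\beta(y)$. Here $\psi_\beta(y)=(e^{\beta y}-1)/\beta$, and $V$ is gamma with mean $k_0+\varepsilon$ and scale $\beta$.
- If $\beta=1$, then $\zeta(a)$ is negative binomial, $\mathrm{NB}(\varepsilon,e^{-a})$, and $|\Upsilon(a)|-1\sim\mathrm{NB}(\varepsilon/\gamma,e^{-\gamma a})$. Moreover, $e^{-\gamma a}|\Upsilon(a)|$ has a positive limit almost surely.

For the tree with $t$ nodes, put

$$S_t=\gamma t-1,\quad H_t=\sum_v(d_v-k_0)_+,\quad S_t'=S_t+hH_t\asymp t,\quad \theta_t=\frac{hH_t}{S'_t}.$$

Thus $S_t'$ is the total weight. Let $\mathcal F_t$ be the history so far, $v_t$ the node chosen next, and $K_t$ its degree before that step.

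Let $X$ be a statistic of the final tree, and regard $M_t=\mathbb E_1[X\mid\mathcal F_t]$ as a function of the current tree. Suppose that

$$M_{t+1}-M_t=J_t(v_t)-\bar J_t,\qquad \bar J_t=\sum_v\frac{d_v+\varepsilon}{S_t}J_t(v),$$

where $J_t(\cdot)$ is $\mathcal F_t$-measurable and takes a common value $J_t^*$ on nodes of degree above $k_0$. Then $\mathbb E[J_t(v_t)\mid\mathcal F_t]=\bar J_t+\theta_t(J_t^*-\bar J_t)$. Consequently,

$$X-\mathbb E_1X=\sum_{t<n}\theta_t(J_t^*-\bar J_t)+\mathcal M,\qquad \mathbb E\mathcal M=0,\qquad \mathbb E\mathcal M^2\le\sum_{t<n}\operatorname{Var}J_t(v_t), \tag{5}$$

where $\mathcal M$ is a sum of martingale differences.

Let $\nabla f(k)=f(k+1)-f(k)$, $Lf(k)=(k+\varepsilon)\nabla f(k)$ and $P_t=\prod_{s=t}^{n-1}(1+L/S_s)$. Under $\mathbb P_1$, the operator $P_t$ is the transition operator of one node's degree from time $t$ to time $n$. It commutes with $L$.

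Take $X=\sum_kw(k)N_{>k}=\sum_vf(d_v)$, where $\nabla f=w$ and $f(0)=0$. For a node of degree $k$ we may then use

$$J_t(v)=\nabla P_{t+1}f(k)=\frac{\mathbb E[(Z+\varepsilon)w(Z)]}{k+\varepsilon}, \tag{6}$$

where $Z$ has law $P_{t+1}(k,\cdot)$.

**Lemma A.1.** *Fix an integer $p>\gamma$.*

(i) *For all $t$ and $0<y\le k_0$,*

$$\mathbb EH_t\lesssim tk_0^{1-\gamma},\qquad \mathbb E\min\{1,((K_t+1)/y)^p\}\lesssim y^{1-\gamma}.$$

(ii) *With probability tending to one, at least $c\mu$ nodes have degree at least $3k_0$ at time $\lfloor n/2\rfloor$. On this event, $|\theta_t|\gtrsim|h|\mu k_0/n$ for $n/2\le t<n$.*

(iii) *Let $g_t$ be uniformly bounded random variables with $\max_{rn\le t<n}\mathbb E|g_t|\to0$ for each fixed $r>0$. Then $\sum_{t<n}\theta_tg_t=o_{\mathbb P}(|h|\mu k_0)$.*

*Proof.* (i) We show that

$$\mathbb E\sum_v(d_v-k)_+\lesssim tk^{1-\gamma},\qquad 1\le k\le k_0. \tag{7}$$

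Suppose first that $h\ge0$, so that $S_t'\ge S_t$. For $k\le k_0$, the mean increment of $N_{>k}$ is at most $(k+\varepsilon)\mathbb E(N_{>k-1}-N_{>k})/S_t$. Also $N_{>-1}=t\le S_t/\varepsilon$, and $k+\varepsilon\le S_t$ for every attainable degree. Induction on $t$ gives

$$\mathbb EN_{>k}\le\frac{S_t}{\varepsilon}\prod_{j=0}^k\frac{j+\varepsilon}{\gamma+j+\varepsilon}\lesssim t(k+1)^{-\gamma}.$$

Hence $\mathbb EH_{t+1}\le(1+\beta/S_t)\mathbb EH_t+Ck_0^{1-\gamma}$, and so $\mathbb EH_t\le CS_tk_0^{1-\gamma}/(\gamma-\beta)$. These bounds give (7), since $\sum_v(d_v-k)_+=\sum_{j=k}^{k_0-1}N_{>j}+H_t$.

If $h<0$, apply (5) and (6) with horizon $t$ and $w=\mathbf 1_{[0,k)}$. Here $J^*=0$, $\bar J\ge0$ and $\theta\le0$, so $\mathbb EX\ge\mathbb E_1X$. As $\sum_v(d_v-k)_+=t-1-X$, the case $h=0$ implies (7).

Taking $k=\lfloor x/2\rfloor$ in (7) gives $\mathbb P(K_t\ge x)\lesssim x^{1-\gamma}$ for $2\le x\le k_0$. Integrating this tail bound completes (i).

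(ii) In $\Upsilon$, the time spent at size $t$ is $E_t/S_t'$, where the $E_t$ are standard exponentials independent of the jump chain. The sum of $E_t/S_t$ over $\lceil\mu\rceil\le t<\lfloor n/2\rfloor$ is $\log k_0-\gamma^{-1}\log2+o_{\mathbb P}(1)$. By (i), replacing $S_t$ by $S'_t$ changes it by $O(k_0^{1-\gamma}\log k_0)=o(1)$ in $L^1$. So the passage between these sizes takes longer than $\log k_0-1$, with probability tending to one.

From the start of this passage, the degrees of the first $\lceil\mu\rceil$ nodes dominate independent copies of $\zeta$. We have $\mathbb P(\tau\le\log k_0-4)\ge c$, and after $\tau$ the birth rate is at least $k_0$. Thus $\mathbb P(\zeta(\log k_0-1)\ge3k_0)\ge c$, and the law of large numbers applies.

(iii) By (i), the terms with $t<rn$ contribute $O(r|h|\mu k_0)$ in $L^1$. The others contribute at most $C|h|H_n(rn)^{-1}\sum_{rn\le t<n}|g_t|$, and $H_n=O_{\mathbb P}(\mu k_0)$. Let $n\to\infty$ and then $r\to0$. $\square$

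### A.2 Proof of detectability in Theorems 2.1 and 2.2

We reduce the variance by spreading a cutoff over many scales, a device familiar from the rigidity of point processes (Ghosh and Peres 2017). Let $j$ range over the numbers $k_02^{-i}$, with integer $i\ge0$, that are at least $\max(l,2)$. Put

$$\Lambda=\sum_jj^{\gamma-2}\asymp\int_l^{2k_0}x^{\gamma-3}\mathrm dx,\qquad \pi_j=\frac{j^{\gamma-2}}\Lambda,\qquad w(k)=\sum_j\pi_j\mathbf 1\{k<j\}.$$

The statistic

$$X=\sum_kw(k)N_{>k}=n-1-\sum_{k\ge l}(1-w(k))N_{>k}$$

is a function of the truncated degrees.

*The drift.* By (6), $J_t^*=0$ and $J_t\ge0$. At least half of the nodes have degree at most one. For $t\ge n/2$, such a node keeps its degree until time $n$ with $\mathbb P_1$-probability at least $c$. As $w(0)=w(1)=1$, this gives $\bar J_t\ge c$. All the $\theta_t$ have the same sign. By Lemma A.1(ii), the sum in (5) therefore has modulus at least $c|h|\mu k_0$, with probability tending to one.

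*The noise.* Let $x_t=\prod_{s=t+1}^{n-1}(1+1/S_s)\asymp(n/t)^{1/\gamma}$. The rising factorial of $k+\varepsilon$ of order $q$ is an eigenfunction of $L$ with eigenvalue $q$. Hence

$$\mathbb E(Z+\varepsilon)=(k+\varepsilon)x_t,\qquad \mathbb E(Z+1)^q\lesssim((k+1)x_t)^q\quad(q=p,p+1). \tag{8}$$

Define $r_t(k,j)=\mathbb E[(Z+\varepsilon)\mathbf 1\{Z<j\}]/((k+\varepsilon)x_t)$, so that $J_t(v_t)=x_t\sum_j\pi_jr_t(K_t,j)$. From the definition and (8),

$$0\le r_t(k,j)\lesssim j/x_t,\qquad 0\le 1-r_t(k,j)\lesssim\min\{1,((k+1)x_t/j)^p\}.$$

By Lemma A.1(i), the standard deviation of $r_t(K_t,j)$ is at most $C\min\{j/x_t,(x_t/j)^{(\gamma-1)/2}\}$.

There are $O(n2^{-\gamma i})$ values of $t$ with $2^i\le x_t<2^{i+1}$. Put $g(y)=\min(y^{-\gamma/2},y^{1/2})$, which is summable along dyadic sequences. Minkowski's inequality and Young's convolution inequality give

$$\mathbb E\mathcal M^2\lesssim n\sum_{i\ge0}\Big(\sum_j\pi_jj^{1-\gamma/2}g(2^i/j)\Big)^2\lesssim n\sum_j\pi_j^2j^{2-\gamma}=\frac n\Lambda.$$

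The ratio of $(h\mu k_0)^2$ to $n/\Lambda$ is of order $h^2I_l$. If it diverges, the test that rejects when $|X-\mathbb E_1X|>c|h|\mu k_0/2$ has both errors tending to zero. $\square$

### A.3 Proof of Theorem 2.3

*The history.* The ratio of the two probabilities of choosing a node of degree $d$ is

$$\frac{S_t}{S_t'}\Big(1+h\frac{(d-k_0)_+}{d+\varepsilon}\Big).$$

The chi-squared divergence of one step is therefore at most $Ch^2H_t/t$. By the chain rule and Lemma A.1(i), the Kullback–Leibler divergence of the histories is $O(h^2\mu k_0)$. Pinsker's inequality gives the second assertion.

*The tree.* Let $\ell_v$ be the number of children of $v$ that are leaves, and put $D_v=\gamma\ell_v-d_v-\varepsilon$. Let $f(k)=f_0(k/k_0)$, where $f_0$ is a fixed smooth function equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. We use

$$X=\sum_vf(d_v)D_v.$$

When $v$ is chosen, $D_v$ increases by $\varepsilon$. When one of its leaf children is chosen, $D_v$ decreases by $\gamma$. So under $\mathbb P_1$ the mean increment of $A(d_v)D_v+B(d_v)$ is

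$$\big[D_v\,(L-\varepsilon)A(d_v)+\varepsilon LA(d_v)+LB(d_v)\big]/S_t.$$

Backward induction shows that, up to a deterministic term, $M_t=\sum_v[A_t(d_v)D_v+B_t(d_v)]$, where

$$A_t=\prod_{s=t}^{n-1}\Big(1+\frac{L-\varepsilon}{S_s}\Big)f,\qquad B_t=L(P_tf-A_t).$$

For a node $v$ of degree $k$ we may thus take

$$J_t(v)=D_v\nabla A_{t+1}(k)+\varepsilon A_{t+1}(k+1)+\nabla B_{t+1}(k)-\gamma A_{t+1}(d_{v'})\mathbf 1\{v\text{ is a leaf with parent }v'\}.$$

Since $f=1$ on $[k_0,\infty)$, we have $J_t^*=\varepsilon\prod_{s=t+1}^{n-1}(1-\varepsilon/S_s)$. This is positive, and at least $c$ for $t\ge n/2$.

For $i=0,1,2$ we have $|L^if(k)|\lesssim\mathbf 1\{k\ge k_0/3\}$. For $s\ge2$,

$$1+\frac{L-\varepsilon}{S_s}=\Big(1-\frac\varepsilon{S_s}\Big)\Big(1+\frac L{S_s-\varepsilon}\Big).$$

The last factor is a Markov operator on the attainable degrees, and the resulting chain also obeys the moment bound in (8). Commuting $L^i$ through the products and using Markov's inequality gives, for $k\le t$,

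$$|L^iA_{t+1}(k)|+|L^iP_{t+1}f(k)|\lesssim q_t(k):=\min\{1,((k+1)x_t/k_0)^p\}.$$

As $|D_v|\lesssim k+\varepsilon$, it follows that $|J_t(v)|\lesssim q_t(d_v)+q_t(d_{v'})\mathbf 1\{v\text{ is a leaf with parent }v'\}$. The leaf children of $v'$ have total weight $O(b(d_{v'}))$, and the attachment probabilities under the two laws are comparable. By Lemma A.1(i),

$$\mathbb EJ_t(v_t)^2+\mathbb E|\bar J_t|\lesssim\mathbb Eq_t(K_t)\lesssim(x_t/k_0)^{\gamma-1}.$$

The right side sums to $O(\mu k_0)$. Equation (5) and Lemma A.1(iii) now yield

$$X-\mathbb E_1X=\sum_{t<n}\theta_tJ_t^*+o_{\mathbb P}(|h|\mu k_0)+O_{\mathbb P}(\sqrt{\mu k_0}).$$

By Lemma A.1(ii), the sum has modulus at least $c|h|\mu k_0$ with probability tending to one. Under $\mathbb P_1$ only the last term is present. So $X$ detects the splice when $h^2\mu k_0\to\infty$. $\square$

### A.4 Proof of Theorem 2.4

For $\gamma<2$ we have $I_1\asymp(\mu k_0)^2/n$.

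(a) For the tree with $t$ nodes, put

$$U_t=\begin{pmatrix}(\gamma+\varepsilon)N_0-S_t\\ N_1-N_{>1}+1/\gamma\end{pmatrix},\qquad Q=\begin{pmatrix}-\varepsilon&0\\1&-\gamma\end{pmatrix}.$$

The conditional mean increments of $N_0$ and $N_1-N_{>1}$ are $1-\varepsilon N_0/S_t'$ and $(\varepsilon N_0-2\gamma N_1)/S_t'$. Therefore

$$U_{t+1}=\Big(1+\frac Q{S_t}\Big)U_t+\theta_t\binom\varepsilon0-\theta_t\frac{QU_t}{S_t}+\xi_t,$$

with bounded martingale differences $\xi_t$. The matrices $\prod_{s=t+1}^{n-1}(1+Q/S_s)$ are uniformly bounded. Their lower left entry is

$$a_t=\prod_{s=t+1}^{n-1}(1-\varepsilon/S_s)-\prod_{s=t+1}^{n-1}(1-\gamma/S_s).$$

This is non-negative, and at least $c$ for $n/2\le t\le3n/4$.

Since $U_t/S_t$ is bounded, iterating the recursion up to time $t$ gives $\mathbb E|U_t|\lesssim\sqrt t+tk_0^{1-\gamma}$. So Lemma A.1(iii) applies to the third term of the recursion, and

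$$N_1-N_{>1}=\varepsilon\sum_{t<n}a_t\theta_t+o_{\mathbb P}(|h|\mu k_0)+O_{\mathbb P}(\sqrt n).$$

Lemma A.1(ii) completes the proof of (a).

(b) At the true slope, one step changes $\Psi(\beta)$ by $(K_t-1)/b(K_t)$. This increment is bounded and has conditional mean $\sum_v(d_v-1)/S_t'=-1/S_t'$. Hence $\Psi(\beta)=O_{\mathbb P}(\sqrt n)$.

On the event in Lemma A.1(ii), for all $x\in[\beta_-,\beta_+]$,

$$-\Psi'(x)=\sum_{k>k_0}\frac{(k-1)(k-k_0)N_{>k}}{b_x(k)^2}\gtrsim\sum_{k\ge2k_0}N_{>k}\gtrsim\mu k_0.$$

Since $|\Psi(\hat\beta)|\le|\Psi(\beta)|$, we obtain $|\hat\beta-\beta|\lesssim|\Psi(\beta)|/(\mu k_0)$ on that event. $\square$

### A.5 Derivation of Equation (4)

Fix $u$ and $d$. The probability that $\zeta$ moves from $k$ to $d$ in time $u$ is $F(k)\prod_{r=k}^{d-1}b(r)$. Here $F(k)$ is the convolution of the functions $x\mapsto e^{-b(r)x}$, $k\le r\le d$, evaluated at $u$. For $k<d$, the conditioned birth rate is therefore $F(k+1)/F(k)$.

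Put $G(z)=(1-z^\beta)/\beta$. For rates $a,a+\beta,\dots,a+j\beta$, the convolution equals $e^{-au}G(e^{-u})^j/j!$. If $k\ge k_0$, this gives the rate $(d-k)\eta(u)\chi(u)$. If $d\le k_0$, the same formula with slope one gives $(d-k)\eta(u)$. Both agree with (4).

Now let $i=k_0-k\ge1$ and $j=d-k_0\ge1$. Split the convolution at $k_0$, and substitute $z=e^{-y}$ and $z_0=e^{-u}$. This gives

$$F(k)=\frac{z_0^{k+\varepsilon}}{(i-1)!\,j!}\int_{z_0}^1(z-z_0)^{i-1}G(z)^j\,\mathrm dz.$$

The integrand is proportional to the conditional density of $z$. Let $\phi=-jG'/G$. Integration by parts gives

$$\frac{F(k+1)}{F(k)}=z_0\,\mathbb E\phi(z),\qquad \mathbb E[(z-z_0)\phi(z)]=i.$$

For $i=1$, the first identity follows from $G(z_0)^j=\int_{z_0}^1\phi\,G^j\,\mathrm dz$.

Finally, $(1-z)\phi(z)=j\chi(y)$, so $(1-z_0)\mathbb E\phi(z)=i+j\,\mathbb E\chi(y)$. The rate is thus $\eta(u)(i+j\,\mathbb E\chi(y))$, which is (4). $\square$

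### A.6 Proof of undetectability in Theorem 2.1

Steps 1–4 assume only $h^2\mu\to0$, which follows from the lower-bound hypothesis of either Theorem 2.1 or Theorem 2.2. We may take $|h|\le\varepsilon/8$. Since $T=\log k_0+\gamma^{-1}\log\mu$, we also have

$$|h|Tk_0^{1-\gamma}\to0. \tag{9}$$

Write $\sigma_v$ for the birth time of $v$ and, from now on, $d_v$ for its mark. Let $\mathcal O_s$ be generated by the birth times and marks of the nodes born by time $s$. Let $\mathcal G_s$ contain their parents as well. Given $\mathcal G_s$, the existing nodes evolve as independent conditioned birth processes. A node born at time $T-u$ receives an independent mark with the law $p_u^\beta$ of $\zeta(u)$.

**Step 1: the population size.** Let $K=\sup_{s\le T}e^{-\gamma s}\mathbb E|\Upsilon(s)|$, which is finite. For a non-decreasing function $\varphi\ge0$, put $\hat\varphi=\gamma\int_0^\infty e^{-\gamma a}\varphi(a)\,\mathrm da$. At time $s$ there are $|\Upsilon(s-a)|$ nodes of age at least $a$, so

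$$\mathbb E\sum_{v\in\Upsilon(s)}\varphi(s-\sigma_v)\le Ke^{\gamma s}\hat\varphi,\qquad s\le T. \tag{10}$$

For $\varphi(a)=\mathbb E(\zeta(a)-k_0)_+$ we have $\hat\varphi=(k_0+\varepsilon)\mathbb Ee^{-\gamma\tau}/(\gamma-\beta)$. Hence the total excess $H(s)$ over $k_0$ satisfies $\mathbb EH(s)\lesssim Ke^{\gamma s}k_0^{1-\gamma}$.

In the natural filtration of $\Upsilon$, births occur at rate $\gamma|\Upsilon(s)|-1+hH(s)$. Thus

$$e^{-\gamma s}\big(|\Upsilon(s)|-1/\gamma\big)=M(s)+h\int_0^se^{-\gamma r}H(r)\,\mathrm dr$$

for a martingale $M$. Taking means and using (9) gives $K\le1+o(1)K$, so $K\le2$ for large $n$. The last term in the display is then $o_{\mathbb P}(1)$ uniformly in $s\le T$, and $\mathbb E(M(T)-M(s_0))^2\lesssim e^{-\gamma s_0}$.

On any fixed interval $[0,s_0]$, the tree agrees with the affine tree with probability tending to one. The normalised size of the affine tree has a positive limit. Taking $s_0$ large and applying Doob's inequality gives

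$$\sup_{s\le T}\frac{e^{\gamma s}}{|\Upsilon(s)|}=O_{\mathbb P}(1). \tag{11}$$

**Step 2: the correction to the birth rate.** Let $\delta_v(s)$ be the second term of (4) for the node $v$. Let $Y_v$ be the total time that $v$ spends at degrees of at least $k_0$ before $T$. Define

$$\Xi=\sum_{v:\,d_v>k_0}d_v\,e^{\varepsilon Y_v/4}\max\{1,e^{T-\sigma_v}/k_0\}^{\varepsilon/2},\qquad \kappa(u)=e^{-u}\min\{1,k_0e^{-u}\}^{\varepsilon/2}.$$

Since $\chi(y)=\int_0^ye^x\mathrm dx\big/\int_0^ye^{\beta x}\mathrm dx$, we have $|\chi(y)-1|\le|h|ye^{|h|y}$. Also $\eta(u)y\le e^{-u}(1+y)$ for $y\le u$. In (4) we have $y\le Y_v$ and $u\le T-\sigma_v$. Therefore

$$\sum_{v\in\Upsilon(s)}|\delta_v(s)|\lesssim|h|\,\kappa(u)\,\mathbb E[\Xi\mid\mathcal G_s]. \tag{12}$$

By (10) and the bound $\mathbb E\zeta(\tau+y)\lesssim k_0e^{\beta y}$,

$$\mathbb E\Xi\lesssim nk_0\,\mathbb E\Big[e^{-\gamma\tau}\big(1+(e^\tau/k_0)^{\varepsilon/2}\big)\Big]\int_0^\infty e^{-(\varepsilon/4-h)y}\,\mathrm dy\lesssim\mu k_0. \tag{13}$$

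**Step 3: the marks.** Put $\mathrm{He}(a)=\sum_d\big(p_a^\beta(d)^{1/2}-p_a^1(d)^{1/2}\big)^2$. On $\{\tau>a\}$, the law of $\zeta(a)$ does not involve $\beta$. On $\{\tau\le a\}$, it is obtained from the independent pair $(V,\psi_\beta(a-\tau))$ by a kernel that does not involve $\beta$. We bound the Fisher information of this pair about $\beta$.

Let $r=(k_0+\varepsilon)/\beta$. The information in $V$ is

$$(r/\beta)^2\big[(\log\Gamma)''(r)-1/r\big]\le\beta^{-2}.$$

The density $f_\tau(x)$ of $\tau$ is proportional to $e^{-\varepsilon x}(1-e^{-x})^{k_0-1}$. The second coordinate has density $f_\tau(a-y)e^{-\beta y}$ at the point $\psi_\beta(y)$. Its score is

$$-\frac{1-e^{-\beta y}}\beta+\Big(\frac y\beta-\frac{1-e^{-\beta y}}{\beta^2}\Big)\Big(\frac{k_0-1}{e^\tau-1}-\varepsilon\Big),\qquad y=a-\tau.$$

The square root of this density is absolutely continuous in $\beta$, because $f_\tau$ vanishes to order $k_0-1$ at the moving endpoint. Integrate its derivative between the two slopes, and apply the Cauchy–Schwarz inequality and data processing. This gives

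$$\mathrm{He}(a)\lesssim h^2\varphi_1(a),\qquad \varphi_1(a)=\mathbb E\Big[(1+a-\tau)^2\Big(1+\frac{k_0}{e^\tau-1}\Big)^2\mathbf 1\{\tau\le a\}\Big].$$

The function $\varphi_1$ is non-decreasing, and the beta integral gives $\hat\varphi_1\lesssim k_0^{-\gamma}$. Using (10) and $\varphi_1(T)\le e^{\gamma T}\hat\varphi_1$, we obtain

$$\sup_{a\le T}\mathrm{He}(a)+\mathbb E\sum_{v\in\Upsilon(T)}\mathrm{He}(T-\sigma_v)\lesssim h^2\mu\to0. \tag{14}$$

**Step 4: the main part of the birth rate.** We claim that

$$\sup_{s<T:\,R(s)\ge1}\frac{e^{\gamma s}}{\eta(T-s)R(s)}=O_{\mathbb P}(1). \tag{15}$$

Suppose first that $u\ge2$, and let $i=\lfloor s\rfloor$. Then $R(s)\ge R_i$, the number of children born in $(i+1,T]$ to nodes of $\Upsilon(i)$. Given the evolution of $\Upsilon$ up to time $i+1$, the variable $R_i$ dominates a sum of $|\Upsilon(i)|$ independent copies of $\zeta(T-i-1)$.

By (14), the law of $\zeta(a)$ is within $o(1)$ of $\mathrm{NB}(\varepsilon,e^{-a})$ in total variation, uniformly in $a\le T$. Hence $\mathbb P(\zeta(a)\ge ce^a)\ge c$ for $1\le a\le T$. By Chebyshev's inequality, $R_i\gtrsim|\Upsilon(i)|e^{T-i}$ except with conditional probability $O(1/|\Upsilon(i)|)$. By (11), the probability of an exception at some $i\ge i_0$ is arbitrarily small for large $i_0$. For each of the finitely many $i<i_0$, the variable $e^{-(T-i-1)}\zeta(T-i-1)$ has a positive gamma limit in law. As $\eta(u)\ge e^{-u}$, this proves (15) for $u\ge2$.

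For $u<2$, the births to nodes of $\Upsilon(T-2)$ contain a Poisson process of rate $\varepsilon|\Upsilon(T-2)|$ on $[T-2,T]$. Read this process backwards from $T$. A unit Poisson process $\Pi$ satisfies $\inf_{x>0}\max(\Pi(x),1)/x>0$ almost surely. With (11), this gives $\sup_{u<2}nu/\max(R(T-u),1)=O_{\mathbb P}(1)$. Since $\eta(u)\gtrsim1/u$ on this range, (15) follows.

**Step 5: comparison of the observed processes.** We use the Hellinger criterion of Kabanov et al. (1986); see also Jacod and Shiryaev (2003, Sections IV.4 and V.4).

> Consider a sequence of pairs of laws of non-explosive marked point processes, each on a bounded time interval. Suppose that the laws in each pair have the same initial distribution, and have intensities $\nu_s(d)$ and $\nu_s'(d)$ in the natural filtration. If $\int\sum_d(\sqrt{\nu_s(d)}-\sqrt{\nu_s'(d)})^2\,\mathrm ds\to0$ in probability under one of the two laws, then their total variation distance tends to zero.

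Fix $u_*\in[0,\log k_0]$, possibly depending on $n$, and put $s_*=T-u_*$. By (14), the two laws of the root's mark can be made equal at a cost of $o(1)$ in total variation. By (4), the $\mathcal O$-intensities under $\mathbb P_1$ and $\mathbb P_\beta$ are

$$\nu_s=\eta(u)R(s)\,p_u^1,\qquad \nu_s'=\big(\eta(u)R(s)+\hat\delta(s)\big)p_u^\beta,\qquad \hat\delta(s)=\mathbb E\Big[\sum_v\delta_v(s)\,\Big|\,\mathcal O_s\Big],$$

taken in their predictable versions. Both vanish when $R(s)=0$. Otherwise, the integrand in the criterion is at most

$$\frac{2\hat\delta(s)^2}{\eta(u)R(s)}+2\big(\eta(u)R(s)+\hat\delta(s)\big)\mathrm{He}(u).$$

The integral of the second term has mean at most $2\,\mathbb E\sum_v\mathrm{He}(T-\sigma_v)$, which tends to zero by (14).

Doob's maximal inequality and (13) give $\sup_s\mathbb E[\Xi\mid\mathcal O_s]=O_{\mathbb P}(\mu k_0)$. By (12) and (15), the integral of the first term over $[0,s_*]$ is

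$$O_{\mathbb P}\Big(\frac{h^2\mu^2k_0^2}n\int_{u_*}^\infty\kappa(u)^2e^{\gamma u}\,\mathrm du\Big).$$

The last integral equals $\int_{e^{u_*}}^{k_0}x^{\gamma-3}\mathrm dx+k_0^{\gamma-2}$. We conclude that

$$h^2I_{e^{u_*}}\to0\quad\Longrightarrow\quad d_{\mathrm{TV}}\big(\mathbb P_\beta|_{\mathcal O_{s_*}},\mathbb P_1|_{\mathcal O_{s_*}}\big)\to0. \tag{16}$$

Take $u_*=0$. Since $\mathcal O_T$ determines the degree counts of $\Upsilon(T)$, their two laws are at distance $o(1)$ when $h^2I_1\to0$.

**Step 6: from a given time to a given size.** Let $\omega_N^\beta$ be the conditional probability that $|\Upsilon(T)|=N$, given the jump chain up to size $N$. It equals the conditional density of $\sum_{t\le N}E_t/S_t'$ at $T$, divided by $S_N'$.

The first two summands do not depend on $\beta$, and their sum has a bounded Lipschitz density on $\mathbb R$. For $n\le N\le2n$, it follows that

$$|\omega_N^\beta-\omega_N^1|\lesssim\frac{|h|}n\Big(\frac{H_N}N+\sum_{t\le N}\frac{H_t}{t^2}\Big).$$

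By Lemma A.1(i) and (9), this has mean $o(1/n)$, uniformly in $N$. The number $\omega_N^1$ is deterministic. It is the $\mathrm{NB}(\varepsilon/\gamma,1/n)$ probability of $N-1$, and so is at least $c/n$.

For any event $A_N$ concerning the data at size $N$,

$$\omega_N^1\,|\mathbb P_\beta(A_N)-\mathbb P_1(A_N)|\le\big|(\mathbb P_\beta-\mathbb P_1)(A_N,\ |\Upsilon(T)|=N)\big|+\mathbb E|\omega_N^\beta-\omega_N^1|.$$

Choose $A_N$ to attain $\Delta_N$, and sum over $N$. The first terms on the right sum to at most twice the distance between the laws of the data of $\Upsilon(T)$. Hence $n^{-1}\sum_{N=n}^{2n}\Delta_N\to0$. $\square$

### A.7 Proof of undetectability in Theorem 2.2

If $l\le100\log n$, then $I_{l'}\asymp I_1$ and Theorem 2.1 applies. Passing to subsequences, we may therefore assume that $l>100\log n$. Put

$$e^{u_*}=\frac l{10\log n},\qquad s_*=T-u_*,\qquad A=e^{\gamma u_*}.$$

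Then $I_{e^{u_*}}\asymp I_{l'}$, so (16) applies. Also $e^{u_*}=o(k_0)$, and $e^{\gamma s_*}=n/A\ge\mu\to\infty$.

A Chernoff bound for the negative binomial law gives $\mathbb P(\zeta(u_*)\ge l)\lesssim\exp(-le^{-u_*}/2)=n^{-5}$. Thus, under either law and with probability tending to one, no node born after $s_*$ reaches degree $l$ by time $T$. On that event, the truncated degrees of $\Upsilon(T)$ are determined by $\mathcal O_{s_*}$ and $|\Upsilon(T)|$. At a cost of $o(1)$, we may also let these late nodes follow the affine rule. By (16) and Step 6, it remains to compare the conditional laws of $|\Upsilon(T)|$.

Under $\mathbb P_1$, each of the $R(s_*)$ owed births occurs at an independent time with hazard $\eta(T-s)$, and founds an independent affine tree. So the conditional law of $|\Upsilon(T)|-|\Upsilon(s_*)|$ depends only on $R(s_*)$.

Now work under $\mathbb P_\beta$, given $\mathcal G_{s_*}$. Call a node of $\Upsilon(s_*)$ a *hub* if its mark exceeds $k_0$. By (4), the preceding description still holds for the births owed by the other nodes. Let $X$ be the total size at time $T$ of the trees founded by those births, and let $W'$ be the corresponding total for the hubs. Let $W$ be an independent total for the hubs, generated by the description under $\mathbb P_1$.

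It suffices to show that the conditional laws of $X+W'$ and $X+W$ are at distance $o_{\mathbb P}(1)$. We show that $X$ is insensitive to shifts of size $o(\sqrt{nA})$, and that $W'-W$ is such a shift.

*Births to hubs.* By (12) and (13), the mean total birth rate of the hubs is $O(\mu k_0e^{-u})$ for $1\le u\le u_*$. Their mean total number of births is $O(\mu k_0)$. Both bounds also hold in the construction of $W$.

*Smoothness of $X$.* The number of births to nodes of $\Upsilon(s_*)$ during $(s_*,s_*+1]$ dominates a Poisson variable with mean $\varepsilon|\Upsilon(s_*)|$. On average, the hubs account for $O(\mu k_0e^{-u_*})=o(n/A)$ of these births. By (11), the number $B$ of the remaining ones satisfies $(n/A)/B=O_{\mathbb P}(1)$.

Condition also on the times of the births owed by non-hubs. If $q'\le q$, an $\mathrm{NB}(r,q')$ variable is the sum of an $\mathrm{NB}(r,q)$ variable and an independent one, as a comparison of Lévy measures shows. So $X$ has an independent $\mathrm{NB}(r,q)$ summand with $r=B\varepsilon/\gamma$ and $q=e^\gamma/A\le1/2$.

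This summand is unimodal, so a unit shift changes its law in total variation by its largest atom. Its characteristic function has modulus $(1+4(1-q)q^{-2}\sin^2(x/2))^{-r/2}$. By Fourier inversion, the largest atom is $O(q/\sqrt r)$ for $r\ge2$. A shift of $X$ by $j$ therefore changes its conditional law by at most $|j|\,O_{\mathbb P}((nA)^{-1/2})$.

*Size of $W'-W$.* An affine tree of age $u$ has mean size $m(u)\lesssim e^{\gamma u}$ and second moment $O(e^{2\gamma u})$. Let $\bar m(u)\le m(u)$ be the mean final size, under $\mathbb P_1$, of the tree founded by a birth still owed at time $T-u$. For $s_*\le s\le T$, let $W'(s)$ be the total final size of the trees founded by hubs during $(s_*,s]$, plus $\bar m(T-s)$ times the number of births they still owe. Then $W'(T)=W'$.

Reveal the final size of each such tree when it is founded. The process $W'(s)$ would then be a martingale if all the $\delta_v$ vanished. Its drift is therefore $(m(u)-\bar m(u))\sum_{\text{hubs}}\delta_v(s)$. By (12) and (13), the integrated drift has $L^1$ norm at most

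$$C|h|\mu k_0e^{(\gamma-1)u_*}\lesssim\big(nA\,h^2I_{e^{u_*}}\big)^{1/2}=o(\sqrt{nA}).$$

The martingale part jumps at births to hubs, by amounts with second moment $O(e^{2\gamma u})$. Its variance is thus at most

$$C\mu k_0e^{(2\gamma-1)u_*}=CnA\,(e^{u_*}/k_0)^{\gamma-1}=o(nA).$$

The analogous process for $W$ starts from the same value, has no drift and obeys the same variance bound. Hence $W'-W=o_{\mathbb P}(\sqrt{nA})$.

Given $\mathcal G_{s_*}$, the variable $X$ is independent of $(W,W')$. The conditional laws of $X+W'$ and $X+W$ are therefore at distance $o_{\mathbb P}(1)$. Together with (16), this shows that the two laws of the truncated degrees of $\Upsilon(T)$ are at distance $o(1)$. Step 6 of A.6 completes the proof. $\square$
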